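# Correlation decay and deterministic counting for colorings of constant degree graphs with few 4-cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how boundary conditions affect a random $k$-coloring of a graph with maximum degree $\Delta$. For every $\epsilon>0$ we prove strong spatial mixing when $k\ge(1+\epsilon)\Delta$, provided that $k\ge k_0(\epsilon)$ and no vertex lies on more than $\eta(\epsilon)k^3$ cycles of length four. This covers all graphs of girth at least 5, allows triangles, and assumes nothing about the growth of balls. Under the same conditions the Gibbs measure is unique and, for each fixed $k$, colorings can be approximately counted in deterministic polynomial time. The ratio $k/\Delta$ is asymptotically optimal for spatial mixing, which fails on trees when $k\le\Delta$. For a girth bound independent of $\Delta$, the best previous ratio that we know of for these problems is $\alpha^*\approx1.763$. The proof combines local uniformity with a recent Poincaré inequality of Boban et al.

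## 1 Introduction

Three questions are commonly asked about the proper $k$-colorings of a graph with maximum degree $\Delta$. Does the Glauber dynamics mix rapidly? Is the color of a vertex nearly independent of all distant colors? Can the colorings be approximately counted without randomness? All three answers are expected to be positive once $k$ is slightly larger than $\Delta$. Little more can be hoped for. When $k\le\Delta$, the leaves of a $\Delta$-regular tree can determine the color of its root [2]. When $3\le k<\Delta$, approximate counting is NP-hard [11, 12].

The first question is now well understood. Jerrum [17] proved rapid mixing for $k>2\Delta$. Dyer and Frieze [6] showed how to exploit *local uniformity*, the tendency of the colors around a vertex to resemble independent ones. Dyer, Frieze, Hayes and Vigoda [7] made this method work for large constant degree. They obtained $O(n\log n)$ mixing above the ratio $\alpha^*\approx1.763$ at girth 5, and above $1.489$ at girth 7. For large $\Delta$, the ratio $1+\epsilon$ was reached at girth 7 by Jain, Mizgerd and Vigoda [16], at girth 5 by Chen and Liu [4], and on all graphs by Boban et al. [1]. Mizgerd [21] proved polynomial mixing for all $k\ge\Delta+2$, and reports an independent proof by Shao and Shi.

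On lattices, optimal mixing under all boundary conditions implies decay of correlations [8]. On graphs of exponential growth it does not. For example, the Ising model on a tree mixes optimally, under every boundary condition, at some temperatures where the Gibbs measure is not unique [20]. The results above therefore do not settle the other two questions.

Progress on those questions has been slower. Goldberg, Martin and Paterson [15] proved a form of strong spatial mixing for triangle-free graphs with $k>\alpha^*\Delta$, and Gamarnik, Katz and Misra [14] treated list colorings at the same ratio. Deterministic counting through correlation decay was developed by Weitz [22] and, for colorings, by Gamarnik and Katz [13]. Liu, Sinclair and Srivastava [19] gave deterministic approximation schemes for $k\ge2\Delta$, and above the ratio $\alpha^*$ for triangle-free graphs. Chen, Feng, Guo, Zhang and Zou [3] reached $1.809\Delta$ on general graphs of large degree.

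Fewer colors suffice on trees. Jonasson [18] proved uniqueness on the regular tree for $k\ge\Delta+1$. Strong spatial mixing on trees was shown above the ratio $1.59$ by Efthymiou et al. [9], and for $k\ge\Delta+3$ by Chen, Liu, Mani and Moitra [5]. The last result yields deterministic counting when the girth exceeds a function of $\Delta$ [3]. To our knowledge, the ratio $\alpha^*$ has not been improved under any girth bound independent of $\Delta$.

We lower the ratio to $1+\epsilon$ under a hypothesis much weaker than girth 5. For $G=(V,E)$, a set $\Lambda\subseteq V$ and any $\tau\in[k]^\Lambda$, let $\mu^\tau$ be the uniform distribution on those proper colorings of $G-\Lambda$ in which no vertex has the color that $\tau$ gives to one of its neighbors. Let $\mu_v^\tau$ be its marginal at $v$.

**Theorem 1.** For every $\epsilon>0$ there exist $k_0,\eta,C>0$ with the following property. Let $G$ be a graph on $n$ vertices with maximum degree $\Delta$, and let $k\ge\max\{(1+\epsilon)\Delta,k_0\}$. Suppose that every vertex of $G$ lies on at most $\eta k^3$ cycles of length four.

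- **(a) Strong spatial mixing.** If $v\notin\Lambda$, $R\ge1$ is an integer, and $\tau,\tau'\in[k]^\Lambda$ agree at all vertices at distance less than $R$ from $v$, then
$$d_{TV}(\mu_v^\tau,\mu_v^{\tau'})\le Ck\log k\,(1+\epsilon)^{-R/2}.$$
- **(b) Coupling independence.** If $\tau,\tau'\in[k]^\Lambda$ differ at one vertex, then $\mu^\tau$ and $\mu^{\tau'}$ have a coupling with expected Hamming distance at most $C\sqrt k$.
- **(c) Deterministic counting.** For fixed $\epsilon$ and $k$, a deterministic algorithm, given such a graph and $\xi\in(0,1)$, approximates the number of proper $k$-colorings within a factor $1\pm\xi$ in time polynomial in $n/\xi$.

The hypothesis on 4-cycles holds if $G$ has girth at least 5. More generally, it holds if every two vertices have at most $\eta k$ common neighbors. No vertex can lie on more than $\Delta^3/2$ cycles of length four, so we exclude only graphs in which some vertex attains a constant fraction of the maximum. Part (a) implies uniqueness of the Gibbs measure on infinite graphs satisfying the same conditions (Corollary 10).

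We have not been able to remove the hypothesis on 4-cycles, even for triangle-free graphs. Also, the degree of the polynomial in (c) depends on $k$.

Our proof bounds the influence of one vertex $v$ on an arbitrary Lipschitz function $F$, measured in mean square over the color of $v$. This influence is governed by the covariances of $F$ with the events that the various colors are available at $v$. We split the indicator of each event into a remainder and a term that is linear in the color indicators of the neighbors.

The linear term contracts by a calculation that also underlies the tree case. It is a large-degree form of the $\ell^2$ contraction in [5]. A separation into linear and higher-order terms on a star also appears in the spectral gap proof of [4].

The remainder is the main difficulty, because it is as large as the linear term. We show that it becomes small after averaging over the neighbors of $v$. This requires a stronger kind of local uniformity, which controls how the probability that a color is available responds to a change at distance two. A covariance inequality then bounds the error by a small multiple of the influence being estimated, so an induction closes. Since all of these estimates are in mean square, the atypical neighborhoods that must occur at constant degree need no separate treatment.

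## 2 Preliminaries

Fix $\epsilon>0$ and put
$$\delta=\frac{\epsilon}{1+\epsilon},\qquad s=\delta k,\qquad \gamma=(1-\delta)^{1/2}e^{-\delta/4}.$$
A constant $\beta\in(0,\delta/8]$ will be chosen in Section 4. We set $\eta=\beta^4$, and take $k_0$ so large that $k\ge\beta^{-4}$, $s\ge2$, and Theorem 3 below applies. **Constants implicit in $O(\cdot)$ depend only on $\delta$.** In particular they do not depend on $\beta$, $k$ or the graph.

An *instance* is a finite graph $G$ with lists $L(u)\subseteq[k]$ such that every vertex $u$ satisfies
$$|L(u)|\ge d(u)+s$$
and lies on at most $\eta k^3$ cycles of length four. Here $d(u)=|N(u)|$ is the degree of $u$. Associated with an instance is the uniform distribution $\mu$ on its proper list colorings $\sigma$.

Deleting a vertex produces another instance. So does *pinning* a vertex $u$ to a color $c\in L(u)$, which deletes $u$ and removes $c$ from the lists of its neighbors. The pinned instance describes $\mu$ conditioned on $\sigma_u=c$.

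**Lemma 2.** In every instance, for each vertex $v$ and each $c\in L(v)$,
$$\Pr(\sigma_v=c\mid\sigma_{V\setminus v})\le\frac1s,\qquad \mu_v(c)\ge\frac{e^{-2/\delta}}k.$$
Moreover, in a random coloring of $G-v$, any given color is absent from $N(v)$ with probability at least $e^{-2/\delta}$.

*Proof.* At least $s$ colors are always available at a vertex, which gives the first bound. Apply it to the neighbors of $v$ one at a time in $G-v$. The probability $\bar y_c$ that none of them has color $c$ is then at least $(1-1/s)^k\ge e^{-2/\delta}$. Finally, $\mu_v(c)=\bar y_c/\sum_{b\in L(v)}\bar y_b\ge\bar y_c/k$. $\square$

For a function $f$ of the coloring and a vertex $w$, define
$$\|\nabla_wf\|^2=\mathbf E\,\mathrm{Var}(f\mid\sigma_{V\setminus w})=\tfrac12\,\mathbf E\,(f(\sigma)-f(\sigma'))^2,$$
where $\sigma'$ is obtained from $\sigma$ by resampling the color of $w$ from its conditional distribution.

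We use two results from the literature. The first is Theorem 3.1 of [1], with $r=1/\delta$. It does not need the condition on 4-cycles.

**Theorem 3** (Boban et al. [1]). There exist $s_0(\delta)$ and $C_P(\delta)$ such that, if $s\ge s_0$, then for every instance and every function $f$,
$$\mathrm{Var}(f)\le C_P\sum_w\|\nabla_wf\|^2.$$

The second is the main theorem of [3], specialized to colorings. It is used only for Theorem 1(c).

**Theorem 4** (Chen et al. [3]). Fix $k>\Delta$ and $b,W>0$. Consider the graphs of maximum degree at most $\Delta$ for which

- every nonzero probability $\mu_v^\tau(c)$ is at least $b$, and
- whenever $\tau,\tau'$ differ at one vertex, $\mu^\tau$ and $\mu^{\tau'}$ have a coupling with expected Hamming distance at most $W$.

On these graphs the number of proper $k$-colorings can be approximated deterministically within a factor $1\pm\xi$ in time polynomial in $n/\xi$.

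## 3 Proof of Strong Spatial Mixing

### 3.1 A Covariance Inequality

We measure the influence of a vertex $v$ on a function $F$ by
$$I_v(F)=\mathrm{Var}\big(\mathbf E(F\mid\sigma_v)\big)^{1/2}.$$
The following lemma is a mean-square relative of Föllmer's covariance estimate [10]. It uses Theorem 3 in place of Dobrushin's condition.

**Lemma 5.** In any instance, let $\Psi$ depend only on the colors in a set $S$. Suppose that $I_w(F)\le I$ for every $w\in S$, under every pinning of a subset of $S\setminus\{w\}$. Then
$$|\mathrm{Cov}(F,\Psi)|\le3\sqrt{C_P}\;I\sum_{w\in S}\|\nabla_w\Psi\|.$$

*Proof.* For $j\in\mathbb Z$ let
$$S_j=\{w\in S:\ 2^{-j-1}<\|\nabla_w\Psi\|\le2^{-j}\},\qquad m_j=2^{-j}|S_j|.$$
Let $F_j$ and $\Psi_j$ be the conditional expectations of $F$ and $\Psi$ given the colors on $\bigcup_{i\le j}S_i$. Reveal the vertices of $S_j$ one at a time. The resulting martingale increments are orthogonal, so
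$$\mathbf E(F_j-F_{j-1})^2\le|S_j|\,I^2.$$
Now apply Theorem 3 after pinning $\bigcup_{i<j}S_i$, and average over the pinning. This gives
$$\mathbf E(\Psi_j-\Psi_{j-1})^2\le\mathbf E(\Psi-\Psi_{j-1})^2\le C_P\sum_{i\ge j}4^{-i}|S_i|.$$
In particular $\Psi_j=\Psi$ for large $j$. Hence
$$\mathrm{Cov}(F,\Psi)=\sum_j\mathbf E\big[(F_j-F_{j-1})(\Psi_j-\Psi_{j-1})\big].$$
Two applications of the Cauchy–Schwarz inequality give
$$|\mathrm{Cov}(F,\Psi)|\le\sqrt{C_P}\,I\sum_j\Big(m_j\sum_{i\ge j}2^{j-i}m_i\Big)^{1/2}\le\sqrt{2C_P}\,I\sum_jm_j.$$
Since $\sum_jm_j\le2\sum_w\|\nabla_w\Psi\|$, the lemma follows. $\square$

### 3.2 Coloring a Sparse Neighborhood

In this subsection $H$ is a graph with at most $k$ vertices and maximum degree at most $D=\beta k\le s/8$. It will be induced by most of the neighbors of a vertex. Call a system $M$ of lists *roomy* if $|M(u)|\ge d_H(u)+s$ for all $u$. For a uniformly random proper $M$-coloring of $H$, let

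- $p_c(M)$ be the expected number of vertices with color $c$, and
- $y_c(M)$ be the probability that no vertex has color $c$.

One expects $y_c\approx e^{-p_c}$. We need this approximation together with its differentiated form, which is part 2 below.

**Lemma 6.** Let $M$ be roomy and let $c$ be a color. In parts 1 and 2, let $M'$ be a roomy system obtained by deleting a color $a$ from one list of $M$, and put $t=\big(\mathbf 1(a=c)+1/k\big)/k$.

1. $|p_c(M')-p_c(M)|+|y_c(M')-y_c(M)|=O(t)$.
2. $y_c(M')-y_c(M)+y_c(M)\big(p_c(M')-p_c(M)\big)=O(\beta t)$.
3. If $|M(u)|\ge d_H(u)+s+1$ for all $u$, then $y_c(M)=e^{-p_c(M)}+O(\beta)$.

*Proof of Lemma 6.1.* Let $T$ denote the set of vertices with color $c$. Let $\phi$ be any function of $T$ that changes by at most 1 when a vertex is added to $T$. We show by induction on the number of vertices that
$$|\mathbf E_M\phi-\mathbf E_{M'}\phi|\le\begin{cases}2/s&\text{if }a=c,\\4/s^2&\text{if }a\ne c.\end{cases}\tag{1}$$

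Let $u$ be the vertex whose list changes. For $b\in M(u)$ put $\theta(b)=\mathbf E_M(\phi\mid\sigma_u=b)$. The distribution for $M'$ is the distribution for $M$ conditioned on $\sigma_u\ne a$, so
$$\mathbf E_M\phi-\mathbf E_{M'}\phi=\Pr\nolimits_M(\sigma_u=a)\sum_b\Pr\nolimits_{M'}(\sigma_u=b)\,\big(\theta(a)-\theta(b)\big).\tag{2}$$

Let $\theta_0$ be the expectation of $\phi(T)$ for a random $M$-coloring of $H-u$. Conditioning on $\sigma_u=b$ deletes $b$ from at most $D$ lists in $H-u$, and all the intermediate systems are roomy. When $b=c$ it also adds $u$ to $T$. By the induction hypothesis,
$$|\theta(b)-\theta_0|\le\frac{4D}{s^2}\le\frac1{2s}\quad(b\ne c),\qquad|\theta(c)-\theta_0|\le1+\frac{2D}s\le\frac54.\tag{3}$$

Each probability in (2) is at most $1/s$. If $a=c$, the absolute value of (2) is therefore at most $\frac1s(\frac54+\frac1{2s})\le2/s$. If $a\ne c$, it is at most $\frac1s(\frac1{2s}+\frac1{2s}+\frac5{4s})\le4/s^2$. This proves (1). Taking $\phi=|T|$ and $\phi=\mathbf 1(T=\emptyset)$ gives part 1. $\square$

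*Proof of Lemma 6.2.* Put $y=y_c(M)$ and $\phi(T)=\mathbf 1(T=\emptyset)+y|T|$. We must show that (2) is $O(\beta t)$ for this function. For $u\notin T$,
$$\phi(T\cup\{u\})-\phi(T)=y-\mathbf 1(T=\emptyset)\in[-1,1],\tag{4}$$
so (1) and (3) apply. We improve the second bound in (3).

Let $y_0$ be the probability that $T=\emptyset$ in a random $M$-coloring of $H-u$. Conditioning on $\sigma_u$ and applying (1) to $\mathbf 1(T=\emptyset)$ gives $|y-y_0|\le1/s+4D/s^2$. Now use (4), and apply (1) both to $\phi$ and to $\mathbf 1(T=\emptyset)$. Since $\beta k\ge1$, we get
$$|\theta(c)-\theta_0|\le\frac{2D}s+|y-y_0|+\frac{2D}s=O(\beta).$$
For $b\ne c$, (3) gives $|\theta(b)-\theta_0|=O(\beta/k)$. Thus (2) is $O(\beta/k)$ if $a=c$, and $O(\beta/k^2)$ otherwise. $\square$

*Proof of Lemma 6.3.* Delete $c$ from the lists one at a time. Every system along the way is roomy, and $0\le p_c\le k/s=1/\delta$ throughout. By parts 1 and 2, a deletion changes $p_c$ by some $h=O(1/k)$ and replaces $y_c$ by $y_c(1-h)+O(\beta/k)$. It therefore changes $y_ce^{p_c}$ by $O(\beta/k+1/k^2)=O(\beta/k)$. After at most $k$ deletions, $y_ce^{p_c}=1$. Its initial value was thus $1+O(\beta)$. $\square$

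### 3.3 Local Uniformity Properties

Fix an instance $(G,L)$ and a vertex $v$. In this subsection all probabilities and gradients refer to the uniform distribution $\nu$ on proper $L$-colorings of $G-v$.

For $w\ne v$ let $n_w=|N(w)\cap N(v)|$. The number of 4-cycles through $v$ is $\sum_w\binom{n_w}2$. Since $k\ge\beta^{-4}$,
$$\sum_wn_w\le k^2,\qquad\sum_wn_w^2\le3\beta^4k^3.\tag{5}$$
Split $N(v)$ into
$$A=\{u\in N(v):n_u\le\beta k\},\qquad B=N(v)\setminus A.$$
By (5),
$$|B|\le3\beta^2k.\tag{6}$$

Given the colors outside $A$, the graph $H=G[A]$ is colored uniformly from the lists
$$M(u)=L(u)\setminus\sigma\big(N(u)\setminus(A\cup\{v\})\big).$$
The maximum degree of $H$ is at most $\beta k$. Because $v$ has been deleted, $|M(u)|\ge d_H(u)+s+1$. So all of Lemma 6 applies.

For each color $c$ define
$$Y_c=\mathbf 1\big(c\notin\sigma(N(v))\big),\qquad X_c=|\{u\in A:\sigma_u=c\}|,\qquad\zeta_c=\mathbf 1\big(c\notin\sigma(B)\big),$$
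and put $\bar y_c=\mathbf EY_c$ and $\bar p_c=\mathbf EX_c$. Given the colors outside $A$, the conditional expectation of $X_c$ is $p_c(M)$, and that of $Y_c$ is
$$Z_c=\zeta_c\,y_c(M).$$

We record what happens when one vertex $w$ is resampled. Let $a=\sigma_w$ and $b=\sigma'_w$, and put
$$\chi_c=\mathbf 1(c\in\{a,b\})+1/k.$$
If the nonnegative random variables $z_c$ are determined by the colors off $w$, then
$$\mathbf E\Big(\sum_c\chi_cz_c\Big)^2=O(1/k)\sum_c\mathbf Ez_c^2.\tag{7}$$
Indeed, the sum on the left is at most $z_a+z_b+\frac1k\sum_cz_c$. Given the colors off $w$, each of $a$ and $b$ takes any value with probability at most $1/s$. The third term is bounded by Cauchy–Schwarz.

Suppose now that $w\notin A$. We can pass from $M=M(\sigma)$ to $M(\sigma')$ by adding $a$ to at most $n_w$ lists and then deleting $b$ from at most $n_w$ lists. Every system on this path is roomy. By Lemma 6.1, any two systems $M_1,M_2$ on the path satisfy
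$$|p_c(M_1)-p_c(M_2)|+|y_c(M_1)-y_c(M_2)|=O(n_w\chi_c/k).\tag{8}$$

Our first property is local uniformity of the kind introduced in [6].

**Lemma 7.** For every color $c$,
$$\mathrm{Var}(Z_c)=O(\beta^2)\qquad\text{and}\qquad\bar y_c=e^{-\bar p_c}+O(\beta).$$

*Proof.* Neither $Z_c$ nor $p_c(M)$ depends on the colors in $A$. Resampling $w\notin A$ changes $\zeta_c$ only if $w\in B$ and $c\in\{a,b\}$. So (7) and (8) give
$$\|\nabla_wZ_c\|^2+\|\nabla_wp_c(M)\|^2=O\Big(\frac{n_w^2}{k^3}+\frac{\mathbf 1(w\in B)}k\Big).$$
By Theorem 3, (5) and (6), both $Z_c$ and $p_c(M)$ have variance $O(\beta^2)$.

Next, $\Pr(\zeta_c=0)\le|B|/s=O(\beta^2)$. Using this, then Lemma 6.3, and then the variance bound for $p_c(M)$, we obtain
$$\bar y_c=\mathbf E\,y_c(M)+O(\beta^2)=\mathbf E\,e^{-p_c(M)}+O(\beta)=e^{-\bar p_c}+O(\beta).\qquad\square$$

Our second property says that the fluctuations of $Z_c$ and $\bar y_c\,p_c(M)$ nearly cancel, even at the level of gradients.

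**Lemma 8.** Let $x\in\mathbb R^k$ be a unit vector. Put $\Psi_c=Z_c+\bar y_c\,p_c(M)$ and $\Psi=\sum_cx_c\Psi_c$. Then
$$\sum_w\|\nabla_w\Psi\|=O(\beta\sqrt k).$$

*Proof.* Vertices of $A$ contribute nothing. If $w\in B$, then (8) and $n_w\le k$ show that resampling $w$ changes $\Psi_c$ by $O(\chi_c)$. By (7), $\|\nabla_w\Psi\|=O(k^{-1/2})$. By (6), these vertices contribute $O(\beta^2\sqrt k)$ in total.

Now let $w\notin A\cup B$, so that resampling $w$ leaves $\zeta_c$ unchanged. Let $\bar Z_c$ be the conditional expectation of $Z_c$ given the colors off $w$. By (8), every system $M_1$ on the path from $M(\sigma)$ to $M(\sigma')$ satisfies
$$\zeta_c\,y_c(M_1)=\bar Z_c+O(n_w/k).\tag{9}$$

Consider two consecutive systems on the path, and let $M_1$ be the larger and $M_2$ the smaller. Put $g=y_c(M_2)-y_c(M_1)$ and $h=p_c(M_2)-p_c(M_1)$. Between these systems, $\zeta_cy_c+\bar y_cp_c$ changes by
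$$\zeta_c\big(g+y_c(M_1)h\big)+\big(\bar y_c-\zeta_cy_c(M_1)\big)h.$$
By Lemma 6.2 the first term is $O(\beta\chi_c/k)$, and by Lemma 6.1 we have $h=O(\chi_c/k)$. Summing over the at most $2n_w$ steps of the path and using (9),
$$|\Psi_c(\sigma)-\Psi_c(\sigma')|=O\Big(\frac{n_w}k\,\chi_c\,e_c\Big),\qquad\text{where }e_c=\beta+\frac{n_w}k+|\bar Z_c-\bar y_c|.$$

The variable $e_c$ is determined by the colors off $w$. Also $\mathbf E(\bar Z_c-\bar y_c)^2\le\mathrm{Var}(Z_c)=O(\beta^2)$, by Lemma 7. Applying (7) with $z_c=|x_c|e_c$ therefore gives
$$\|\nabla_w\Psi\|=O\Big(\frac{n_w}{k^{3/2}}\Big(\beta+\frac{n_w}k\Big)\Big).$$
By (5), the sum of these bounds is $O(\beta\sqrt k)$. $\square$

### 3.4 The Influence of One Vertex

Call $F:[k]^V\to\mathbb R$ *$v$-Lipschitz* if changing the color of any one vertex $u$ changes $F$ by at most $\gamma^{-\mathrm{dist}(u,v)}$. There is no constraint when $u$ and $v$ are in different components. Since $\gamma<1$, such a function may be exponentially sensitive to distant vertices. Our main technical result is that $v$ still has bounded influence on it.

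**Theorem 9.** There exist $\beta\in(0,\delta/8]$ and $K$, depending only on $\delta$, such that the following holds for $k\ge k_0$. For every instance, every vertex $v$ and every $v$-Lipschitz function $F$,
$$I_v(F)\le K.$$

The proof is given in Section 4.

### 3.5 Proof of Main Theorem 1

The hypothesis $k\ge(1+\epsilon)\Delta$ gives $k-\Delta\ge s$. Hence each list-coloring problem constructed below is an instance.

*Proof of Theorem 1(b).* Let $v$ be the vertex at which $\tau$ and $\tau'$ differ. Consider the subgraph induced by $(V\setminus\Lambda)\cup\{v\}$. Give $v$ the list $[k]$, and give each other vertex $u$ the list $[k]\setminus\tau\big(N(u)\cap(\Lambda\setminus\{v\})\big)$. Pinning $v$ to $\tau(v)$ or to $\tau'(v)$ produces $\mu^\tau$ or $\mu^{\tau'}$, respectively.

Let $F$ be a function of the colors on $V\setminus\Lambda$ that is 1-Lipschitz for Hamming distance. Then $F$ is $v$-Lipschitz. By Theorem 9 and Lemma 2, for every color $c$,
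$$|\mathbf E(F\mid\sigma_v=c)-\mathbf EF|\le\frac K{\sqrt{\mu_v(c)}}\le Ke^{1/\delta}\sqrt k.$$
Kantorovich duality now gives a coupling with expected distance at most $2Ke^{1/\delta}\sqrt k$. $\square$

*Proof of Theorem 1(c).* Part (b) and Lemma 2 verify the two hypotheses of Theorem 4. $\square$

*Proof of Theorem 1(a).* Let $S$ be the set of vertices at distance exactly $R$ from $v$. Among the vertices at distance less than $R$, let $\Lambda_0$ be those in $\Lambda$ and let $U$ be the rest.

Form an instance on $U\cup S$, keeping all induced edges except those inside $S$. Give each vertex of $S$ the list $[k]$, and give $u\in U$ the list $[k]\setminus\tau(N(u)\cap\Lambda_0)$. Every $\omega\in[k]^S$ has positive probability in this instance. Since $\tau$ and $\tau'$ agree on $\Lambda_0$, both $\mu_v^\tau$ and $\mu_v^{\tau'}$ are mixtures of the distributions of $\sigma_v$ given $\sigma_S=\omega$.

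Fix $\omega$ and a set $Q$ of colors. For $T\subseteq S$ put
$$f(T)=\Pr(\sigma_v\in Q\mid\sigma_T=\omega_T).$$
In the instance obtained by pinning $T$ to $\omega_T$, we have, for each $u\in S\setminus T$,
$$f(T\cup\{u\})-f(T)=\mathrm{Cov}\Big(\mathbf 1(\sigma_v\in Q),\ \frac{\mathbf 1(\sigma_u=\omega_u)}{\Pr(\sigma_u=\omega_u)}\Big).$$
Let $F$ be the sum over $u\in S\setminus T$ of the second arguments, each multiplied by the sign of its covariance. This function depends only on vertices at distance at least $R$ from $v$. By Lemma 2, each of them changes it by at most $ke^{2/\delta}$. So $\gamma^{-R}F/(ke^{2/\delta})$ is $v$-Lipschitz, and Theorem 9 gives
$$\sum_{u\in S\setminus T}|f(T\cup\{u\})-f(T)|=\mathrm{Cov}\big(\mathbf 1(\sigma_v\in Q),F\big)\le I_v(F)\le\Theta,$$
where $\Theta=Kke^{2/\delta}\gamma^R$.

Now pin the vertices of $S$ to $\omega$ in a uniformly random order. When $j$ vertices remain, the next step changes $f$ by at most $\Theta/j$ in expected absolute value. Since $|S|\le k^R$,
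$$|f(S)-f(\emptyset)|\le\Theta\sum_{j=1}^{|S|}\frac1j\le\Theta\,(1+R\log k).$$
The value $f(\emptyset)$ does not depend on $\omega$. Hence
$$d_{TV}(\mu_v^\tau,\mu_v^{\tau'})\le2\Theta\,(1+R\log k).$$
Finally, $\gamma^R=(1+\epsilon)^{-R/2}e^{-\delta R/4}$, and $Re^{-\delta R/4}=O(1)$. $\square$

**Corollary 10.** If a countably infinite graph satisfies the conditions of Theorem 1 on $k$, $\Delta$ and 4-cycles, then it has a unique Gibbs measure on proper $k$-colorings.

*Proof.* Existence follows by compactness. Let $W$ be a finite set of vertices, and take any two boundary conditions at distance $R$ from $W$. Couple the colors on $W$ one vertex at a time, applying Theorem 1(a) as long as no disagreement has occurred. The two distributions on $W$ are within variation distance $|W|\,Ck\log k\,(1+\epsilon)^{-R/2}$. The same bound therefore holds for the marginals on $W$ of any two Gibbs measures. Let $R\to\infty$. $\square$

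## 4 Proof of Theorem 9: Contraction of the Influence

We use induction on the number of vertices. The constants $\beta$ and $K\ge1$ are chosen at the end, and implicit constants do not depend on either of them. If there is only one vertex, then $I_v(F)\le1$.

Now fix an instance, a vertex $v$ and a $v$-Lipschitz function $F$. We use the notation of Section 3.3. Expectations, covariances and influences without a subscript $\mu$ refer to $\nu$, except that $I_v$ refers to $\mu$.

Let $F_0$ be obtained from $F$ by fixing its argument at $v$ to an arbitrary color. Then $|F-F_0|\le1$, so
$$I_v(F)\le1+I_v(F_0).\tag{10}$$

Suppose that $\mathrm{dist}(v,w)=j\ge1$. Deleting vertices cannot shorten distances. So $\gamma^jF_0$ is $w$-Lipschitz in $G-v$, and in every instance obtained from $G-v$ by pinning vertices other than $w$. By the induction hypothesis, in all of these instances
$$I_w(F_0)\le K\gamma^{-j}.\tag{11}$$

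Put $\kappa=\sum_{c\in L(v)}\bar y_c$. Then $\mu_v(c)=\bar y_c/\kappa$ for $c\in L(v)$. Given $\sigma_v=c$, the other colors have distribution $\nu(\cdot\mid Y_c=1)$. Thus
$$\mathbf E_\mu(F_0\mid\sigma_v=c)-\mathbf EF_0=\frac{\mathrm{Cov}(F_0,Y_c)}{\bar y_c}.$$
A variance is at most the second moment about any constant, so
$$I_v(F_0)^2\le\sum_{c\in L(v)}\frac{\mathrm{Cov}(F_0,Y_c)^2}{\kappa\,\bar y_c}.$$

Write $Y_c=-\bar y_cX_c+\Phi_c$, where $\Phi_c=Y_c+\bar y_cX_c$. By the triangle inequality,
$$I_v(F_0)\le J_1+J_2,\tag{12}$$
where
$$J_1^2=\frac1\kappa\sum_{c\in L(v)}\bar y_c\,\mathrm{Cov}(F_0,X_c)^2,\qquad J_2^2=\sum_{c\in L(v)}\frac{\mathrm{Cov}(F_0,\Phi_c)^2}{\kappa\,\bar y_c}.$$
We will show that
$$J_1\le\big(e^{-\delta/4}+O(\beta)\big)K\tag{13}$$
and
$$J_2=O(1+\beta K).\tag{14}$$

Together, (10) and (12)–(14) give a constant $C_1=C_1(\delta)\ge1$ such that
$$I_v(F)\le\big(e^{-\delta/4}+C_1\beta\big)K+C_1.$$
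Choose
$$\beta=\min\Big\{\frac\delta8,\ \frac{1-e^{-\delta/4}}{2C_1}\Big\},\qquad K=\frac{2C_1}{1-e^{-\delta/4}}.$$
Then $I_v(F)\le K$, which completes the induction. We now prove the two estimates.

*Proof of (13).* For $u\in A$ and $c\in L(u)$ put $f_u(c)=\mathbf E(F_0\mid\sigma_u=c)-\mathbf EF_0$, and put $f_u(c)=0$ for the other colors. By (11),
$$\sum_c\nu_u(c)f_u(c)^2\le K^2\gamma^{-2}.$$
Since $\sum_{u\in A}\nu_u(c)=\bar p_c$, the Cauchy–Schwarz inequality gives
$$\mathrm{Cov}(F_0,X_c)^2=\Big(\sum_{u\in A}\nu_u(c)f_u(c)\Big)^2\le\bar p_c\sum_{u\in A}\nu_u(c)f_u(c)^2.$$
Summing over the colors,
$$J_1^2\le\frac{d(v)}\kappa\,\max_c(\bar y_c\bar p_c)\,K^2\gamma^{-2}.\tag{15}$$

We have $\bar p_c\le k/s=1/\delta$, and $pe^{-p}\le1/e$ for all $p\ge0$. So Lemma 7 gives
$$\bar y_c\bar p_c\le1/e+O(\beta).$$

Let $\rho=d(v)/|L(v)|$. Since $|L(v)|\ge d(v)+\delta|L(v)|$, we have $\rho\le1-\delta$. Also $\sum_c\bar p_c=|A|\le d(v)$. By Lemma 7 and convexity,
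$$\frac\kappa{|L(v)|}\ge\frac1{|L(v)|}\sum_{c\in L(v)}e^{-\bar p_c}-O(\beta)\ge e^{-\rho}-O(\beta).$$
By Lemma 2 the left side is also at least $e^{-2/\delta}$. Hence $|L(v)|/\kappa\le e^\rho+O(\beta)$. Substituting in (15),
$$J_1^2\le\big(\rho e^{\rho-1}+O(\beta)\big)K^2\gamma^{-2}.$$
Finally, $\rho e^{\rho-1}\le(1-\delta)e^{-\delta}=\gamma^2e^{-\delta/2}$, and (13) follows. $\square$

*Proof of (14).* By Lemma 2, $\kappa\,\bar y_c\ge\delta e^{-4/\delta}k$. It is therefore enough to prove that, for every unit vector $x\in\mathbb R^k$, the function $\Phi=\sum_cx_c\Phi_c$ satisfies
$$|\mathrm{Cov}(F_0,\Phi)|=O\big((1+\beta K)\sqrt k\big).\tag{16}$$

Let $\mathcal F$ be generated by the colors outside $A$. Then $\mathbf E(\Phi\mid\mathcal F)$ is the function $\Psi$ of Lemma 8, and
$$\mathrm{Cov}(F_0,\Phi)=\mathbf E\,\mathrm{Cov}(F_0,\Phi\mid\mathcal F)+\mathrm{Cov}(F_0,\Psi).\tag{17}$$

For the first term of (17), we apply Theorem 3 with all vertices outside $A$ pinned. Recoloring a vertex of $A$ changes $F_0$ by at most $\gamma^{-1}$, so
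$$\mathbf E\,\mathrm{Var}(F_0\mid\mathcal F)=O(k).$$
Recoloring a vertex of $A$ from $a$ to $b$ changes only $\Phi_a$ and $\Phi_b$, each by at most 1. By (7), $\|\nabla_u\Phi\|^2=O(1/k)$ for each $u\in A$, so
$$\mathbf E\,\mathrm{Var}(\Phi\mid\mathcal F)=O(1).$$
By Cauchy–Schwarz, the first term of (17) is $O(\sqrt k)$.

For the second term, note that $\Psi$ depends only on vertices within distance two of $v$ in $G$. By (11), Lemma 5 applies in $G-v$ with $I=K\gamma^{-2}$. Combining it with Lemma 8,
$$|\mathrm{Cov}(F_0,\Psi)|\le3\sqrt{C_P}\,K\gamma^{-2}\sum_w\|\nabla_w\Psi\|=O(\beta K\sqrt k).$$
This proves (16), and with it (14) and Theorem 9. $\square$
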